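\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tow}{tow}
\DeclareMathOperator{\Pre}{Pre}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\ind}{ind}

\title{\LARGE \bf The Preview Needed for Feedback Control under\\ Switching Linear Equality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A discrete-time linear system with $n$ states is required to satisfy linear equality constraints exactly, while its dynamics and constraints switch among $s\geq2$ known modes on a schedule that is revealed gradually. We determine how far ahead a controller must see in the worst case. If any controller satisfies the constraints using finite preview, even a preview that is chosen adaptively and is unbounded, then a memoryless affine feedback policy does so with a fixed preview depending only on $n$ and $s$. This preview is a tower of exponentials of height $n/2+O(1)$ with $s$ on top. For $s\geq3n$ the height is optimal up to an additive constant, already with one input and one scalar constraint. For rational data, existence of a finite-preview controller is decidable and \textsc{Tower}-complete, whereas the same question for a controller that knows the whole schedule is undecidable. The results concern feasibility, not stability or cost.
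\end{abstract}

\section{INTRODUCTION}

An equality constraint often cannot be met by the input applied at the moment it appears. A foot that must be at rest at touchdown has to be slowed beforehand. Laine and Tomlin \cite{laine} identified this as the main obstacle to a Riccati recursion for constraints of arbitrary dimension. They overcame it with the \emph{constraint-to-go}: whatever part of a constraint the current input cannot satisfy is handed back to the preceding stage. The outcome is an affine feedback policy that accounts for every future constraint.

That construction starts from the end of a known sequence of constraints. A controller in operation usually knows only the next part of the sequence, because contacts, tasks and actuator availability are announced as it runs. How much of the sequence does it need? If the dynamics and constraints never change, the constraint-to-go settles within $n+1$ stages by a dimension count. If they switch, it can grow, shrink and rotate indefinitely. One can try longer and longer previews, but it is not clear when a failure should be accepted as final. Nor is it clear whether a nonlinear controller, allowed to request more preview whenever it wishes, could succeed where every fixed preview fails.

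We answer these questions. Let $\tow(0,a)=a$ and $\tow(h+1,a)=2^{\tow(h,a)}$. The contribution is the following.

\begin{quote}
For a linear system with $n$ states and $s\geq2$ modes of equality constraints, if any controller with finite preview is feasible, then so is an affine feedback policy with preview $\tow(\lceil n/2\rceil,s^{12})$. No assumption on rank or relative degree is needed. For $n\geq4$ and $s\geq3n$, there are systems for which a finite preview suffices but $\tow(\lfloor n/2\rfloor-2,s/2)$ steps do not.
\end{quote}

The first statement turns the search over previews into a terminating synthesis method. The second shows that the range of the constraint-to-go has no elementary bound. For instance, a system with ten states, one input and fifteen modes can need more than $10^{38}$ steps of preview.

Section \ref{sec:prior} reviews related results. Section \ref{sec:method} defines the problem, gives the policy and proves the upper bound. Section \ref{sec:analysis} proves the lower bound, determines the computational complexity, and treats infinite preview, disturbances and receding-horizon control.

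\section{PRIOR WORK}\label{sec:prior}

Recursions for equality-constrained LQR are given in \cite{sideris,giftthaler,laine,vanroye,sousa}. All take the sequence of constraints as given. In geometric control, constraints that must hold forever are handled by controlled invariant subspaces \cite{wonham}, and this approach has been extended to disturbance decoupling under switching \cite{yurtseven}. Controllers with a \emph{prescribed} preview of the modes have been studied for stabilization and performance \cite{essick}, for switching delays \cite{jungers} and for safety \cite{liu}. Our recursion for a prescribed preview combines this standard invariance argument with the backward step of \cite{laine}. What is new is the analysis over all previews.

The closest results concern games on finite automata. Holtmann, Kaiser and Thomas \cite{hkt} showed that finite lookahead can be replaced by bounded lookahead in regular games. Klein and Zimmermann \cite{klein} showed that exponential lookahead is sufficient and sometimes necessary for deterministic parity automata. We borrow from \cite{hkt} the idea of consulting a far-sighted strategy on artificially lengthened blocks of input. For a finite automaton, a long block has arbitrarily long replacements with exactly the same effect. For a linear system it generally has none, and we use a linear combination of several replacements instead.

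Babaali and Egerstedt \cite{babaali} proved by a Ramsey-type argument that controllability or observability along all sufficiently long switching paths is decidable. That property concerns each path separately, whereas a controller with preview must make one choice that serves many continuations. Repeating a factor on which the rank does not drop is a classical device for matrix products \cite{reutenauer}, and towers are known to arise from unavoidable patterns in words \cite{conlon}. Our lower bound uses nested counters in the style of Stockmeyer \cite{stockmeyer}; see also \cite{bouyer}. To our knowledge, neither a general bound on the required preview nor decidability was known for switching linear equality constraints.

\section{PROBLEM AND METHOD}\label{sec:method}

Consider the system
\begin{subequations}\label{eq:system}
\begin{align}
x_{t+1}&=A_{\sigma_t}x_t+B_{\sigma_t}u_t+f_{\sigma_t},\quad x_0=x_{init},\label{eq:dyn}\\
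0&=G_{\sigma_t}x_t+H_{\sigma_t}u_t+g_{\sigma_t},\label{eq:con}
\end{align}
\end{subequations}
where $x_t\in\R^n$, $u_t\in\R^m$, and $\sigma_t$ is one of $s\geq2$ modes. The number of rows in (\ref{eq:con}) is arbitrary and may depend on the mode.

A directed graph specifies which modes may follow which, and every mode has a successor. A \emph{word} is a finite path in this graph, its length is its number of modes, and a \emph{factor} is a contiguous part of a word. A \emph{schedule} is an infinite path. It is \emph{admissible} if it starts in a given set of initial modes. Switching is \emph{free} if every sequence of modes is admissible.

A \emph{controller} assigns an input sequence to each admissible schedule. Since $x_{init}$ is fixed, this includes every deterministic feedback law, with or without memory. A controller
\begin{itemize}
\item is \emph{feasible} if (\ref{eq:con}) holds at all times on all admissible schedules;
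\item has \emph{preview $k$} if $u_t$ depends only on $\sigma_0,\dots,\sigma_{t+k}$;
\item has \emph{finite preview} if each $u_t$ is locally constant, meaning that every admissible schedule has a finite prefix which determines $u_t$.
\end{itemize}
In the last case the length of the prefix may depend on the time and on the schedule in any way.

To work with subspaces, let $d=n+1$ and $\xi=(x,\chi)\in\R^d$, where actual states have $\chi=1$. Let $R_\sigma\subseteq\R^d\times\R^d$ be the subspace of pairs $((x,\chi),(x',\chi))$ for which some $u$ satisfies
\[
x'=A_\sigma x+B_\sigma u+\chi f_\sigma,\quad 0=G_\sigma x+H_\sigma u+\chi g_\sigma .
\]
For a word $w$, let $R_w$ be the composition of these relations in order of time. The empty word gives the identity. For a subspace $V$, define
\[
\Pre_w(V)=\{\xi:\ (\xi,\eta)\in R_w\text{ for some }\eta\in V\}.
\]
The constraint-to-go of \cite{laine} for the known sequence $w$ describes $\Pre_w(\R^d)$.

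\subsection*{Policies for a Given Preview}

Fix $k$ and call a word of length $k+1$ a \emph{window}. For $w=\sigma_0\cdots\sigma_k$, write $w\to w'$ if $w'=\sigma_1\cdots\sigma_k\tau$ with $\tau$ a successor of $\sigma_k$. Starting from $W^0(w)=\R^d$, iterate
\begin{equation}\label{eq:rec}
W^{i+1}(w)=\Pre_{\sigma_0}\Big(\bigcap_{w\to w'}W^i(w')\Big).
\end{equation}
The subspaces decrease with $i$, so they reach a fixed point $W$ within $d\,s^{k+1}$ sweeps. Write $\bigcap_{w\to w'}W(w')$ as the null space of a matrix $[\,C_w\ \ c_w\,]$. When the current window is $w$, apply
\begin{equation}\label{eq:policy}
u=-\begin{pmatrix}H_{\sigma_0}\\ C_wB_{\sigma_0}\end{pmatrix}^{\!\dagger}
\begin{pmatrix}G_{\sigma_0}x+g_{\sigma_0}\\ C_w(A_{\sigma_0}x+f_{\sigma_0})+c_w\end{pmatrix}.
\end{equation}
This policy is affine in the state and uses no memory.

We compare it with other controllers through the following notion. A \emph{strategy from $\xi$ on} a nonempty word $p$ assigns, to every schedule $\omega$ beginning with $p$, a sequence with
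\[
\xi_0(\omega)=\xi,\qquad(\xi_t(\omega),\xi_{t+1}(\omega))\in R_{\omega_t}\quad(t\geq0).
\]
It has preview $k$ if $\xi_{t+1}$ depends only on $\omega_0,\dots,\omega_{t+k}$. It has finite preview if every $\xi_t$ is locally constant.

\begin{lemma}\label{lem:window}
(a) If $(x_{init},1)\in W(w)$ for every window $w$ that begins with an initial mode, then (\ref{eq:policy}) is feasible.

(b) If there is a strategy with preview $k$ from $\xi$ on the mode $\tau$, then $\xi\in W(w)$ for every window $w$ that begins with $\tau$.
\end{lemma}

\begin{proof}
(a) If $(x,1)\in W(w)$, then some input satisfies the current constraint and moves the state into every $W(w')$ with $w\to w'$. These requirements are linear equations in $u$, and (\ref{eq:policy}) is their least-squares solution. It therefore solves them, and the claim follows by induction on time.

(b) We show by induction on $i$ that $\xi_t(\omega)\in W^i(\omega_t\cdots\omega_{t+k})$ for all $t$ and $\omega$. The case $i=0$ is trivial. The schedules that agree with $\omega$ through time $t+k$ share the same $\xi_{t+1}$, and together they realize every successor window. Hence $\xi_{t+1}$ lies in the intersection in (\ref{eq:rec}), which gives the claim for $i+1$.
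\end{proof}

Our main result is that one value of $k$ captures all controllers with finite preview.

\begin{theorem}\label{thm:upper}
If (\ref{eq:system}) has a feasible controller with finite preview, then the policy (\ref{eq:policy}) is feasible for
\[
k=k^*(n,s):=\tow(\lceil n/2\rceil,\,s^{12}).
\]
\end{theorem}

The bound does not depend on the entries of the matrices, the number of inputs or the number of constraints. The rest of this section proves it.

\subsection*{Repeatable Factors}

Each word $w$ determines four subspaces:
\begin{align*}
\dom w&=\Pre_w(\R^d),\qquad \ker w=\Pre_w(\{0\}),\\
\im w&=\{\eta:(\xi,\eta)\in R_w\text{ for some }\xi\},\\
\ind w&=\{\eta:(0,\eta)\in R_w\}.
\end{align*}
For $(\xi,\eta)\in R_w$, linearity shows that $\xi\in\ker w$ if and only if $\eta\in\ind w$. Thus $R_w$ induces an isomorphism
\[
\varphi_w:\ \dom w/\ker w\ \longrightarrow\ \im w/\ind w .
\]
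Moreover, $(\xi,\eta)\in R_w$ exactly when $\xi\in\dom w$, $\eta\in\im w$ and $\varphi_w[\xi]=[\eta]$. We call the common dimension of the two quotients the \emph{rank} $\rho(w)$. It lies between $0$ and $d$.

\begin{lemma}\label{lem:rank}
Let $\alpha vw$ be a word.

(a) $\rho(vw)\leq\rho(v)$, and equality implies that $vw$ and $v$ have the same $\dom$ and $\ker$. Likewise $\rho(vw)\leq\rho(w)$, and equality implies that $vw$ and $w$ have the same $\im$ and $\ind$.

(b) If $\rho(vw)=\rho(v)$, then $\rho(\alpha vw)=\rho(\alpha v)$.
\end{lemma}

\begin{proof}
Part (a) follows from the inclusions
\begin{gather*}
\ker v\subseteq\ker vw\subseteq\dom vw\subseteq\dom v,\\
\ind w\subseteq\ind vw\subseteq\im vw\subseteq\im w .
\end{gather*}
For (b), apply $\Pre_\alpha$ to the equalities $\dom vw=\dom v$ and $\ker vw=\ker v$.
\end{proof}

Call a word $z\gamma z$ \emph{repeatable} if $z$ is nonempty and $\rho(z\gamma z)=\rho(z)$. Repeating such a word changes its relation. However, a move across the original word can be recovered from moves across its long repetitions.

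\begin{lemma}\label{lem:pump}
Let $z\gamma z$ be repeatable and put $w_j=(z\gamma)^jz$ for $j\geq0$. All $w_j$ are words with the same domain. For every $J\geq1$ there are real numbers $\mu_J,\dots,\mu_{J+d}$ such that, whenever $(\xi,\zeta_j)\in R_{w_j}$ for $J\leq j\leq J+d$,
\[
\Big(\xi,\ \sum_{j=J}^{J+d}\mu_j\zeta_j\Big)\in R_{z\gamma z}.
\]
\end{lemma}

\begin{proof}
Every transition in $w_j$ occurs in $z\gamma z$, so $w_j$ is a word. Lemma \ref{lem:rank}(b) with $\alpha=(z\gamma)^j$ gives $\rho(w_{j+1})=\rho(w_j)$. Since $z$ is both a prefix and a suffix of $w_j$, Lemma \ref{lem:rank}(a) shows that all $w_j$ have the same four subspaces as $z$. The isomorphisms $\varphi_j=\varphi_{w_j}$ therefore act between the same two quotients. Let $P=\varphi_0^{-1}\varphi_1$.

Take $\xi\in\dom z=\dom w_1$. There is $\xi'\in\dom z$ with $(\xi,\xi')\in R_{z\gamma}$. Then $\varphi_{j+1}[\xi]=\varphi_j[\xi']$ for every $j\geq0$, and the case $j=0$ says that $[\xi']=P[\xi]$. Hence $\varphi_j=\varphi_0P^j$.

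As $P$ is invertible, the Cayley--Hamilton theorem expresses $P^{1-J}$ as a polynomial in $P$ of degree at most $d$. Multiplying by $\varphi_0P^J$ gives $\varphi_1=\sum_{j=J}^{J+d}\mu_j\varphi_j$. (If the rank is zero, take all $\mu_j=0$.) Thus $\sum_j\mu_j\zeta_j$ belongs to $\im z$ and has class $\varphi_1[\xi]$, as required.
\end{proof}

Next we show that repeatable factors cannot be avoided. The pigeonhole principle lowers the rank by one at the cost of one exponential. Lemma \ref{lem:rank}(b) yields a second drop for the same cost, and this is why the tower has height $n/2$.

\begin{lemma}\label{lem:unavoidable}
There is an integer $L\geq1$ with $2L\leq k^*(n,s)$ such that every word of length $L$ has a repeatable factor.
\end{lemma}

\begin{proof}
Call a word \emph{plain} if it has no repeatable factor. Factors of plain words are plain. Suppose that all plain words of length $M\geq1$ have rank at most $r$. We claim that all plain words of length
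\[
M'=(s^{M+1}+1)(s^M+1)M
\]
have rank at most $r-2$.

First let $w$ be plain of length $(s^M+1)M$. Cut it into blocks of length $M$. Two blocks are the same word $z$, so $w$ has a factor $z\gamma z$, and
\begin{equation}\label{eq:drop}
\rho(w)\leq\rho(z\gamma z)<\rho(z)\leq r .
\end{equation}
Some factor of $w$ of length $M+1$ must already have rank below $r$. Otherwise all factors of lengths $M$ and $M+1$ have rank exactly $r$. Starting from the prefix of length $M$, append the modes of $w$ one at a time. By Lemma \ref{lem:rank}(b), with $v$ the last $M$ modes read, the rank never changes. This gives $\rho(w)=r$ and contradicts (\ref{eq:drop}).

A plain word of length $M'$ therefore has $s^{M+1}+1$ disjoint factors of length $M+1$ and rank at most $r-1$. Two of them are equal, and the argument of (\ref{eq:drop}) proves the claim.

Put $M_0=1$ and $M_{j+1}=M_j'$. Plain words of length $M_j$ have rank at most $d-2j$, which is negative for $j=\lceil n/2\rceil+1$. We take $L$ to be this $M_j$.

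To estimate it, let $c=6\log_2s$. We have $M'\leq s^{3M+3}\leq2^{cM}$ and $2c\leq2^c$, so $2cM_{j+1}\leq2^{2cM_j}$. Consequently
\[
2L\leq2cL\leq\tow(\lceil n/2\rceil+1,\,2c)=k^*(n,s).
\]
\end{proof}

\subsection*{Shortening the Preview}

Let $S(p)$ be the set of $\xi$ from which there is a finite-preview strategy on the word $p$. Linear combinations of such strategies are again such strategies, so $S(p)$ is a subspace. By restriction, $S(p)\subseteq S(p')$ whenever $p'$ extends $p$.

\begin{proposition}\label{prop:key}
For $k\geq2L-1$, we have $S(\tau)\subseteq W(w)$ for every mode $\tau$ and every window $w$ that begins with $\tau$.
\end{proposition}

\begin{proof}
For each word $v$ of length $L$, fix a factorization $v=\alpha z\gamma z\beta$ with $z\gamma z$ repeatable. Define a fictitious schedule and a target set by
\[
v^\infty=\alpha\,z\gamma\,z\gamma\,z\gamma\cdots,\qquad
T(v)=\bigcup_{j\geq1}S\big(\alpha(z\gamma)^j\big).
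\]
The union is increasing, so $T(v)$ is a subspace. The schedule $v^\infty$ begins with the same mode as $v$. If that mode is $\tau$, then $S(\tau)\subseteq T(v)$.

\emph{Claim.} If $vv'$ is a word with $|v|=|v'|=L$ and $\xi\in T(v)$, then $(\xi,\eta)\in R_v$ for some $\eta\in T(v')$.

Choose a finite-preview strategy from $\xi$ on some $\alpha(z\gamma)^{j_0}$. Let $\bar\xi$ be its state at time $|\alpha|$ on the schedule $v^\infty$, so that $(\xi,\bar\xi)\in R_\alpha$. By local constancy, there is $J\geq j_0$ such that every schedule beginning with $\alpha(z\gamma)^J$ gives this same state at time $|\alpha|$.

For $J\leq j\leq J+d$, run the strategy on the schedule
\[
\alpha\,(z\gamma)^jz\,\beta\,(v')^\infty .
\]
Let $\zeta_j$ be its state after $\alpha(z\gamma)^jz$, and let $\eta_j$ be its state after $\beta$. Then $(\bar\xi,\zeta_j)\in R_{(z\gamma)^jz}$ and $(\zeta_j,\eta_j)\in R_\beta$.

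By local constancy again, $\eta_j$ is unchanged if $(v')^\infty$ is replaced by any schedule that shares a sufficiently long prefix with it. The remainder of the strategy is thus a finite-preview strategy from $\eta_j$ on that prefix. Hence $\eta_j\in T(v')$.

With the coefficients of Lemma \ref{lem:pump}, put $\zeta=\sum_j\mu_j\zeta_j$ and $\eta=\sum_j\mu_j\eta_j$. The lemma gives $(\bar\xi,\zeta)\in R_{z\gamma z}$. Linearity gives $(\zeta,\eta)\in R_\beta$ and $\eta\in T(v')$. This proves the claim.

Now let $\xi\in S(\tau)$, and cut any schedule beginning with $\tau$ into blocks $v_1v_2\cdots$ of length $L$. Initially $\xi\in T(v_1)$. At the start of block $i$, read $v_i$ and $v_{i+1}$, and use the claim to choose a path across $v_i$ that ends in $T(v_{i+1})$. This is a strategy with preview $2L-1$, so Lemma \ref{lem:window}(b) applies.
\end{proof}

A feasible controller with finite preview shows that $(x_{init},1)\in S(\tau)$ for every initial mode $\tau$. Proposition \ref{prop:key} and Lemma \ref{lem:window}(a) now prove Theorem \ref{thm:upper}.

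\section{ANALYSIS}\label{sec:analysis}

In this section we show that the tower in Theorem \ref{thm:upper} is a property of the problem itself, both for the preview and for the computation. We then give two further consequences of the method.

\subsection{Worst-Case Preview}

\begin{theorem}\label{thm:lower}
Let $n\geq4$ and $s\geq3n$. There is a system (\ref{eq:system}) with $n$ states, one input, $s$ freely switching modes, integer data, $x_{init}=0$, and at most one scalar constraint per mode, with the following properties.
\begin{enumerate}
\item Some controller with a fixed preview is feasible and uses only inputs with $|u_t|\leq1$.
\item Every controller with preview at most $\tow(\lfloor n/2\rfloor-2,s/2)$ violates a constraint by at least $1$ on some schedule.
\end{enumerate}
\end{theorem}

The construction makes the constraint-to-go execute a program as it travels backward in time. A constraint with row vector $\lambda$ is absorbed by the preceding input if $\lambda B_\sigma\neq0$. If $\lambda B_\sigma=0$, it is handed back as $\lambda A_\sigma$. We read these as a test and an assignment.

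A \emph{program} consists of an initial row vector $\lambda^0\in\mathbb{Z}^{n-1}$ and finitely many \emph{instructions} $(F_\sigma,b_\sigma)$, each an integer matrix and an integer column vector. The first entry of $\lambda^0$ is $1$, and each map $\lambda\mapsto\lambda F_\sigma$ preserves the first entry. Instruction $\sigma$ may be executed when $\lambda b_\sigma=0$, and it replaces $\lambda$ by $\lambda F_\sigma$. A \emph{run} is a sequence of instructions that can be executed from $\lambda^0$. Let $\ell\leq\infty$ be the supremum of the lengths of runs.

The associated system has state $x=(p,a)\in\R^{n-1}\times\R$, initially zero, and free switching. Each instruction is a mode with no constraint and with dynamics
\[
p_{t+1}=F_\sigma p_t+b_\sigma u_t,\qquad a_{t+1}=a_t .
\]
There are two more modes, called \emph{demands}, one for each sign:
\[
\lambda^0p_t=\pm a_t,\qquad p_{t+1}=e_1u_t,\qquad a_{t+1}=1 .
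\]
Here $e_1$ is the first unit vector, and we set $b_\sigma=e_1$ for a demand.

\begin{lemma}\label{lem:program}
If $\ell<\infty$, this system has a feasible controller with preview $\ell+1$ and $|u_t|\leq1$. For every finite $k\leq\ell$, each controller with preview $k$ violates a constraint by at least $1$ on some schedule.
\end{lemma}

\begin{proof}
Apply zero input before the first demand, which is then satisfied because $x=0$. Let $t_0<t_1$ be the times of two consecutive demands. Starting from $\lambda^0$, execute $\sigma_{t_1-1},\sigma_{t_1-2},\dots$ until reaching a time $t$ at which the current vector satisfies $\lambda b_{\sigma_t}\neq0$. Such a $t\geq t_0$ exists because $\lambda e_1=1$, and $t_1-t\leq\ell+1$.

Set $u_t=\pm1/(\lambda b_{\sigma_t})$, with the sign of the demand at $t_1$. Set all inputs not specified in this way to zero. Then $p_{t+1}=b_{\sigma_t}u_t$ and $\lambda^0p_{t_1}=\lambda p_{t+1}=\pm1$. Preview $\ell+1$ suffices to recognize the time $t$ and to compute $u_t$. Also $|u_t|\leq1$, because $\lambda b_{\sigma_t}$ is a nonzero integer.

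For the second statement, take a run of length $k$, ending in a vector $\lambda$. Schedule a demand at time $0$, the reversed run at times $1,\dots,k$, and a demand of either sign at time $k+1$. Every test in the run vanishes, so
\[
\lambda^0p_{k+1}=\lambda p_1=u_0
\]
whatever the later inputs are. The input $u_0$ is chosen without seeing the last sign, and it differs from one of $\pm1$ by at least $1$.
\end{proof}

It remains to write a program whose runs are bounded but very long. The constant first entry of $\lambda$ allows affine assignments and affine equality tests on the other entries, which we call registers. One register $q\in\{0,\dots,Q-1\}$ holds the current location. For an integer affine expression $e$, the two requirements $q=i$ and $e=0$ are equivalent to the single test $(q-i)+Qe=0$. Inequality tests are not available. We therefore bound a counter by requiring the program to spell it in binary, while a second counter limits the number of digits.

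Fix $h\geq0$ and $D\geq3$. The locations are $0,\dots,h+1$. The other registers are counters $c_0,\dots,c_h$ and accumulators $y_1,\dots,y_h$. The program starts at location $h+1$ with these registers zero. Its instructions are as follows, where assignments to nonexistent registers are omitted.
\begin{itemize}
\item \emph{Descent} from location $i\in\{1,\dots,h+1\}$, with a digit $b\in\{0,1\}$. Set
\begin{gather*}
y_i\leftarrow2y_i+b,\qquad c_{i-1}\leftarrow c_{i-1}+1,\\
y_{i-1}\leftarrow0,\qquad c_{i-2}\leftarrow0,
\end{gather*}
and go to $i-1$. For $i=h+1$ the two digits give the same instruction.
\item \emph{Ascent} from location $i\in\{1,\dots,h\}$. Require $y_i=c_i$ and go to $i+1$.
\item \emph{Ascent} from location $0$, with $j\in\{1,\dots,D\}$. Require $c_0=j$ and go to $1$.
\end{itemize}
The associated system has $2h+4$ states and $3h+D+3$ modes. Define $D_0=D$ and $D_i=2^{D_{i-1}}-1$.

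\begin{lemma}\label{lem:counter}
This program has $2D_h\leq\ell<\infty$.
\end{lemma}

\begin{proof}
The registers $y_i$ and $c_{i-1}$ are updated together and reset together, so $0\leq y_i<2^{c_{i-1}}$ at all times.

We first show that an ascent from $i$ requires $c_i\leq D_i$. This is clear for $i=0$. Location $i\in\{1,\dots,h\}$ is entered either by a descent, after which $c_{i-1}=0$, or by an ascent, after which $c_{i-1}\leq D_{i-1}$ by induction. In both cases $y_i\leq D_i$, and the ascent requires $c_i=y_i$.

Next we bound the number $\ell_i$ of consecutive instructions that can be executed at locations at most $i$. Clearly $\ell_0\leq1$. During such a stretch with $i\geq1$, the counter $c_{i-1}$ is never reset. Each descent from $i$ increases it, and returning to $i$ requires $c_{i-1}\leq D_{i-1}$. There are thus at most $D_{i-1}+1$ descents from $i$, so
\[
\ell_i\leq(D_{i-1}+2)(\ell_{i-1}+1).
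\]
Hence $\ell=\ell_{h+1}$ is finite.

Finally, after a descent into $i$ with $1\leq c_i\leq D_i$, the run can be continued until it ascends to $i+1$. This is immediate for $i=0$. For $i\geq1$, write $c_i$ with exactly $D_{i-1}$ binary digits and descend with each digit in turn, the most significant first. The counter $c_{i-1}$ takes the values $1,\dots,D_{i-1}$, so by induction the run can return to $i$ each time. Instructions at lower locations do not alter $c_{i-1}$, $y_i$ or $c_i$. At the end $y_i=c_i$, and the ascent is allowed. Taking $i=h$, the program can leave location $h+1$ and return to it $D_h$ times.
\end{proof}

To prove Theorem \ref{thm:lower}, take $h=\lfloor n/2\rfloor-2$ and $D=s-3h-3$, and add an idle state if $n$ is odd. Then $D-1\geq s/2$, and induction gives $D_h\geq\tow(h,D-1)+1$. Lemmas \ref{lem:program} and \ref{lem:counter} give both properties. The example in the introduction is $h=D=3$, for which $D_3=2^{127}-1$.

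\subsection{Computation}

The class \textsc{Tower} consists of the problems decidable in time $\tow(e(N),1)$ on inputs of size $N$, for some elementary function $e$. Completeness refers to reductions computable in elementary time. No \textsc{Tower}-complete problem can be solved in time bounded by a fixed number of exponentials \cite{schmitz}.

\begin{theorem}\label{thm:complexity}
Deciding whether a system (\ref{eq:system}) with rational data has a feasible controller with finite preview is \textsc{Tower}-complete. Hardness holds with free switching, one input and at most one scalar constraint per mode.
\end{theorem}

We use Post's correspondence problem (PCP). An instance is a list of pairs $(\mathsf a_i,\mathsf b_i)$ of strings over $\{1,2\}$. A solution is a nonempty sequence of indices for which the two concatenations agree. We write $[\mathsf a]$ for the value of a string in base $3$, which determines the string. The standard reduction \cite[Sec.~5.2]{sipser} converts a Turing machine and its input, in polynomial time, into an instance that is solvable exactly when the machine accepts. In that case it has a solution of length polynomial in the input length and the running time.

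\begin{proof}
For membership, run (\ref{eq:rec}) with $k=k^*(n,s)$ and test the hypothesis of Lemma \ref{lem:window}(a). By that lemma and Proposition \ref{prop:key}, the test succeeds exactly when a controller exists. Each sweep consists of Gaussian eliminations. The number of sweeps and the growth of the rational entries add only a fixed number of exponentials.

For hardness, take a machine that decides a language in \textsc{Tower}, and form the PCP instance for a given input. With $D=3$, choose $h$ elementary in the input size so that, if the instance is solvable, it has a solution of length at most $D_h$.

Modify the program of Lemma \ref{lem:counter} as follows. Add registers $\pi,\pi'$, initially zero. Replace the descent from $h+1$ by one copy for each index $i$, which also performs
\[
\pi\leftarrow3^{|\mathsf a_i|}\pi+[\mathsf a_i],\qquad
\pi'\leftarrow3^{|\mathsf b_i|}\pi'+[\mathsf b_i].
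\]
Start at a new location $h+2$ that has only these same descents to $h$. At location $h+1$, add an instruction that requires $\pi=\pi'$ and changes nothing.

By the proof of Lemma \ref{lem:counter}, location $h+1$ can be reached with exactly the index sequences of lengths $1,\dots,D_h$, and runs that avoid the new instruction have bounded length. Once the new instruction is enabled, it can be repeated forever. Thus $\ell=\infty$ exactly when the machine accepts. By Lemma \ref{lem:program} and Theorem \ref{thm:upper}, a feasible finite-preview controller exists exactly when the machine rejects. Since \textsc{Tower} is closed under complement, this proves hardness.
\end{proof}

\subsection{Infinite Preview Perspective}

One might first ask whether each schedule is feasible when it is known in full, as it is in \cite{laine}. For a single finite schedule this is linear algebra. For all schedules together it turns out to be harder than the question of finite preview.

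\begin{proposition}
For integer data with $n=3$ and $m=1$, and with the switching graph part of the input, it is undecidable whether a feasible controller exists when the preview is unrestricted.
\end{proposition}

\begin{proof}
We use the matrix encoding of PCP \cite{paterson}. The state is $(p,\pi,\pi')$. A \emph{start} mode sets it to $(u,0,0)$. The mode of index $i$ keeps $p$ and sets
\[
\pi\leftarrow3^{|\mathsf a_i|}\pi+[\mathsf a_i]p,\qquad
\pi'\leftarrow3^{|\mathsf b_i|}\pi'+[\mathsf b_i]p .
\]
A \emph{check} mode keeps the state and imposes $\pi-\pi'=1$. Admissible schedules consist of rounds, each made of a start, one or more indices, and a check. A round may also continue with indices forever, in which case it imposes nothing.

At a check, $\pi-\pi'$ equals the starting input times the difference between the values of the two concatenations. A suitable input exists exactly when the round is not a solution. So all schedules are feasible exactly when the instance is unsolvable.
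\end{proof}

\subsection{Disturbance Rejection}

Add a term $E_{\sigma_t}\delta_t$ to (\ref{eq:dyn}), where the disturbance $\delta_t$ is arbitrary. The input $u_t$ may now also depend on $\delta_0,\dots,\delta_{t-1}$. We require finite preview only for each fixed disturbance sequence.

\begin{corollary}
If some such controller satisfies (\ref{eq:con}) for all admissible schedules and all disturbances, then so does the policy (\ref{eq:policy}) with $k=k^*(n,s)$.
\end{corollary}

\begin{proof}
Taking zero disturbance shows that $(x_{init},1)\in W(w)$ for all initial windows $w$. Let $p=\sigma_0\cdots\sigma_t$ be a prefix of an admissible schedule, and let $\tau$ be a successor of $\sigma_t$. For every schedule $\omega$ beginning with $\tau$, run the given controller on $p\omega$ twice. In one run there is no disturbance, and in the other there is a single disturbance $\delta$ at time $t$.

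The inputs agree through time $t$. From time $t+1$ on, the difference of the states, with $\chi=0$, is therefore a finite-preview strategy from $(E_{\sigma_t}\delta,0)$ on $\tau$. By Proposition \ref{prop:key}, this vector lies in $W(w')$ for every window $w'$ beginning with $\tau$. Disturbances thus never move the state out of the subspace that (\ref{eq:policy}) steers it into, and the induction of Lemma \ref{lem:window}(a) still applies.
\end{proof}

Hence exact disturbance decoupling needs no more preview of the switching than $k^*(n,s)$. The policy that achieves it is computed without knowing the matrices $E_\sigma$.

\subsection{Application to Receding-Horizon Control}

Let $V(v)=\{x:(x,1)\in\dom v\}$. Call a horizon $k$ \emph{exact} if $V(vw)=V(v)$ for every word $vw$ with $|v|=k$. Suppose that $k$ is exact and that a constrained problem with $k+1$ stages is re-solved at every step. The first input of any feasible plan leads to a state that is feasible for the next $k$ stages, and hence for $k+1$. Feasibility is then never lost, whatever the cost, and no terminal constraint is needed.

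\begin{corollary}
If some horizon is exact, then the horizon $L$ of Lemma \ref{lem:unavoidable} is exact.
\end{corollary}

\begin{proof}
Let $vw$ be a word with $|v|=L$, and let $x\in V(v)$. Write $v=\alpha z\gamma z\beta$ with $z\gamma z$ repeatable. The state $(x,1)$ can move across $\alpha$ to some $\bar\xi\in\dom z\gamma z$, which has $\chi=1$. By Lemma \ref{lem:pump}, $\bar\xi\in\dom w_j$ for all $j$, where $w_j=(z\gamma)^jz$. For large $j$, exactness gives $\bar\xi\in\dom w_j\beta w$. So there are $\zeta_j\in\dom\beta w$ with $(\bar\xi,\zeta_j)\in R_{w_j}$. Their linear combination from Lemma \ref{lem:pump} shows that $\bar\xi\in\dom z\gamma z\beta w$. Therefore $x\in V(vw)$.
\end{proof}

A tower is needed here as well. In the system of Lemma \ref{lem:program}, a word restricts its initial state exactly when it contains a demand and the modes before the first demand form a reversed run. The least exact horizon is therefore $\ell+1$.

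\section{CONCLUSION}

For linear systems with finitely many modes of equality constraints, any finite preview can be replaced by a fixed preview and an affine feedback policy. The required preview is at most a tower of height $n/2+O(1)$ with $s$ on top, and this height is attained when $s\geq3n$. Existence of such a controller is decidable, though not in elementary time.

These results concern exact feasibility with a known model. They do not assert that the policy keeps the state bounded, and the lower bound relies on exact cancellations in the data. It remains open to find the worst case for a fixed number of modes, and to identify classes of mechanical systems for which a short preview is always enough.

\end{document}
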